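\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hau}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\viol}{viol}

\title{A sharp threshold for projections onto the intersection of a nonconvex set with balls or hyperplanes}
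\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the projection onto the intersection of a closed, possibly nonconvex set $X\subset\R^n$ with $m$ Euclidean balls, half-spaces, slabs or hyperplanes. The problem is governed by one integer, the codimension $\kappa$ of the set of points with more than one nearest point in $X$. The Lagrangian dual has no gap for all choices of the data if and only if $m<\kappa$. Local minimizers are global for all choices of the data if and only if $m<\kappa-1$. No smoothness or algebraic structure is assumed.

Suppose further that $X$ lies in the unit ball and is given by a projection oracle, and that the constraints are normalized and feasible. For $m<\kappa$, a randomized method finds an $\eps$-optimal, $\eps$-feasible point of $X$ with $m$ times a logarithmic number of oracle calls. For $m\ge\kappa$ and known $\kappa$, polynomially many calls give an $\eps$-optimal point of $X$ that violates each constraint by $O(\Delta)$, where $\Delta=\min\{1,\sqrt{\log(2m/\kappa)/\kappa}\}$. In the worst case, a violation of $\Delta/6$ requires a number of calls exponential in $n-\kappa$. For the intersection of the unit sphere with the $\ell_1$ ball of radius $t\in[1,\sqrt n)$, the threshold is $\kappa=\lfloor t^2\rfloor$.
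\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be nonempty and closed, and let $v\in\R^n$. We consider the problem
\begin{equation}\label{prob}
\mathop{\rm minimize}\limits_{x\in X}\ f(x):=\tfrac12\|x-v\|^2\quad\text{subject to}\quad q_j(x)\in I_j,\quad j=1,\dots,m.
\end{equation}
Here $q_j(x)=\frac{a_j}{2}\|x\|^2+b_j^Tx$ with $a_j\ge0$, and $I_j$ is a nonempty closed interval, unbounded below if $a_j>0$. Each constraint is thus a Euclidean ball, a half-space, a slab or a hyperplane. If $X$ lies on a sphere, then $\|x\|^2$ is affine on $X$. In that case \eqref{prob} also covers sphere constraints, complements of balls and linear objectives.

Problem \eqref{prob} arises whenever side constraints are added to a set with a known projection. In sparse principal component analysis \cite{Jolliffe}, $X$ is the intersection of an $\ell_1$ ball with the unit sphere, and a loading must be orthogonal to the earlier ones. Other instances are linear programs on the Stiefel manifold \cite{SongXia} and constrained estimation of rotations \cite{RSW}.

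Our starting point is the work of Liu, Wang and Song \cite{LWS} on intersections of $\ell_1$ and $\ell_2$ balls or spheres. For the nonnegative unit vectors with $\ell_1$ norm $t$, a set introduced by Hoyer \cite{Hoyer}, their analysis contains two facts. First, a partial Lagrangian dual solves the nonconvex projection exactly. Second, the projection is unique unless more than $t^2$ entries of $v$ tie for the maximum. Nonuniqueness therefore has codimension $\lfloor t^2\rfloor$, whereas for hard thresholding it has codimension one. We show that, for every closed set, this codimension $\kappa$ determines how many further constraints Lagrangian duality can handle.

The results are the following.
\begin{itemize}
\item Problem \eqref{prob} has no duality gap for all data if and only if $m<\kappa$ (Theorem~\ref{thm.gap}). It has no local nonglobal minimizer for all data if and only if $m<\kappa-1$ (Theorem~\ref{thm.local}).
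\item Let $X$ be compact, let the data be normalized as in Assumption~\ref{ass}, and let \eqref{prob} be feasible. For $m<\kappa$, a point of $X$ that is $\eps$-optimal and $\eps$-feasible is found with high probability from $m$ times a logarithmic number of projections onto $X$ (Theorem~\ref{thm.exact}). The method needs no constraint qualification and no description of $X$.
\item Under the same assumptions, for $m\ge\kappa$ and known $\kappa$, polynomially many projections give an $\eps$-optimal point of $X$ with violation $O(\Delta)$, where
\begin{equation}\label{eq.Delta}
\Delta=\Delta(m,\kappa):=\min\Big\{1,\sqrt{\log(2m/\kappa)/\kappa}\Big\}
\end{equation}
(Theorem~\ref{thm.many}). For every $m\ge\kappa$ and $n>\kappa$, there are sets on which violation $\Delta/6$ requires $e^{\Omega(n-\kappa)}$ projections (Theorem~\ref{thm.lower}).
\end{itemize}
Thus, in high dimension, the worst-case violation attainable with polynomially many projections is determined up to a constant factor for all $m$ and $\kappa$. It is arbitrarily small for $m<\kappa$ and jumps to order $\kappa^{-1/2}$ at $m=\kappa$.

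\subsection{Organization}
Earlier work is reviewed in \S\ref{sec.related}. The integer $\kappa$ is studied in \S\ref{sec.index}, and the two characterizations are proved in \S\ref{sec.solution}. The algorithms and the lower bound are in \S\ref{sec.alg}. In \S\ref{sec.examples} we compute $\kappa$ for several sets, and \S\ref{sec.conclusion} concludes.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, with unit ball $\B_2$ and unit sphere $\Sp_2$. The $\ell_1$ ball and sphere of radius $t$ are $\B_1^t$ and $\Sp_1^t$. We write $\Hau^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. Logarithms are natural unless a base is shown. Put
\[
P(w):=\arg\min_{x\in X}\|x-w\|,\qquad M:=\{w\in\R^n: P(w)\text{ has more than one point}\}.
\]
Let $q=(q_1,\dots,q_m)$ and $I=I_1\times\dots\times I_m$. The optimal value of \eqref{prob} is $f^*$. It is attained if the problem is feasible, and equals $+\infty$ otherwise. A point $x\in X$ is $\eps$-optimal if $f(x)\le f^*+\eps$, and $\eps$-feasible if $\viol(x):=\max_j\dist(q_j(x),I_j)\le\eps$. A \emph{mixture} is a random point $Y$ of $X$ with finitely many values.

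\section{Related methods}\label{sec.related}

{\bf Dual search for convex projections.}
For convex sets it is standard to dualize a few constraints and search over their multipliers; see \cite{Usmanova} for a cutting-plane version. The Lagrangian is then strongly convex, so good multipliers give a good primal point. For nonconvex $X$ there may be a gap. Even without a gap, a minimizer of the Lagrangian at the optimal multipliers can be far from feasible.

{\bf Hidden convexity.}
Many exactness results count dimensions of faces, following Dubins \cite{Dubins}, Barvinok \cite{Barvinok} and Pataki \cite{Pataki}. Song and Xia \cite{SongXia} prove that a linear program with $m$ constraints on the Stiefel manifold of $d\times p$ matrices has an exact semidefinite relaxation if $m\le d-p$, and they recover a solution by rank reduction. Ramachandran, Shu and Wang \cite{RSW} prove exactness for one constraint on the rotation group. Their algorithm computes the optimal value, and the recovery of a rotation from its multipliers is left open in \cite[Remark 1]{RSW}. The closest general result is due to Chandrasekaran, Duff, Rodriguez and Shu \cite{CDRS}, who derive strong duality from a continuous choice of optimizers of the Lagrangian.

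\noindent{\bf Remark.} The sufficiency half of Theorem~\ref{thm.gap} rests on a mechanism related to that of \cite{CDRS}. Our condition concerns $X$ alone, is also necessary, and leads to complexity bounds that are uniform over all sets satisfying it.

{\bf Nonunique projections.}
By Motzkin's theorem \cite{Motzkin}, $M$ is empty exactly when $X$ is convex. Upper bounds on the singular sets of convex functions go back to \cite{AndersonKlee,Zajicek}, and lower bounds to \cite{ACS}. The dimension formula in Proposition~\ref{prop.index}(ii) belongs to this theory, and we do not claim it as new. The case $m=0$ of Theorem~\ref{thm.local} is close to classical work on sets whose intersections with balls are connected \cite{Banchoff,Vlasov}.

{\bf Discrepancy.}
The logarithm of a ratio in \eqref{eq.Delta} is familiar from Spencer's theorem \cite{Spencer}. Algorithm~\ref{alg.many} adapts the walk of Lovett and Meka \cite{LovettMeka}, in the multiplicative-weights form of Levy, Ramadas and Rothvoss \cite{LRR}. Those walks move inside a cube. Ours stays on the unknown nonconvex set $X$, and each step is a projection with fewer than $\kappa$ constraints.

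\section{The index of a closed set}\label{sec.index}

\begin{definition}
The \emph{index} of $X$ is $\kappa:=\min\{\dim\aff P(w):w\in M\}$, with $\kappa=\infty$ if $M$ is empty.
\end{definition}

Thus $1\le\kappa\le n$ unless $X$ is convex. We study $\kappa$ through the finite convex function
\[
\psi(w):=\max_{x\in X}\big(w^Tx-\tfrac12\|x\|^2\big).
\]
The maximizers form the set $P(w)$, which is locally bounded in $w$. Danskin's theorem therefore gives $\partial\psi(w)=\conv P(w)$. We use the following known result.

\begin{lemma}[\cite{AndersonKlee,Zajicek}]\label{lem.singular}
Let $\psi:\R^n\to\R$ be convex and $1\le k\le n$. The set $\{w:\dim\partial\psi(w)\ge k\}$ has $\sigma$-finite $\Hau^{n-k}$ measure.
\end{lemma}

\begin{lemma}\label{lem.image}
Let $1\le m\le n$ and $\Hau^{n-m}(M)=0$. Then $AP(w)$ is convex for every $w\in\R^n$ and every $A\in\R^{m\times n}$.
\end{lemma}

\begin{proof}
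Let $V$ be the range of $A^T$. The orthogonal projection of $M$ onto $V^\perp$ has $\Hau^{n-m}$ measure zero, and $\dim V^\perp\ge n-m$. Its complement is thus dense in $V^\perp$. Hence there are points $w_k\to w$ such that $w_k+V$ misses $M$.

Fix $y\in A\conv P(w)$, and let $\lambda_k$ minimize
\[
\psi(w_k+A^T\lambda)-y^T\lambda+\tfrac12\|\lambda\|^2 .
\]
These convex functions converge locally uniformly to the same expression with $w$ in place of $w_k$. Its unique minimizer is $0$, because $y\in A\,\partial\psi(w)$. So $\lambda_k\to0$. The point $w_k+A^T\lambda_k$ has a unique projection $x_k$, and optimality of $\lambda_k$ gives $Ax_k=y-\lambda_k$. The $x_k$ are bounded, and any limit point $x$ satisfies $x\in P(w)$ and $Ax=y$.
\end{proof}

\begin{proposition}\label{prop.index}
The index has the following properties.
\begin{enumerate}
\item[(i)] If $m<\kappa$, then $q(P(w))$ is convex for every $w$.
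\item[(ii)] If $X$ is not convex, then $\kappa=n-\dim_HM$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is trivial if $\kappa=\infty$, so let $\kappa\le n$. By Lemma~\ref{lem.singular}, $\dim_HM\le n-\kappa$. Hence Lemma~\ref{lem.image} applies for $m<\kappa$. The function $\|x-w\|$ is constant on $P(w)$, so $q$ agrees there with an affine map. This proves (i).

For (ii), take $w$ with $\dim\aff P(w)=\kappa$ and $A\in\R^{\kappa\times n}$ injective on $\aff P(w)$. If $\Hau^{n-\kappa}(M)=0$, then $P(w)$ is convex by Lemma~\ref{lem.image}. This is impossible for a subset of a sphere with at least two points.
\end{proof}

\section{Characterizing the solution}\label{sec.solution}

Let $h_I(\lambda):=\sup_{y\in I}\lambda^Ty$, and let $\D$ be the polyhedral cone on which $h_I$ is finite. If $\lambda\in\D$ and $a_j>0$, then $\lambda_j\ge0$. The partial Lagrangian, the dual function and the dual value are
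\[
L(x,\lambda):=f(x)+\lambda^Tq(x),\qquad g(\lambda):=\min_{x\in X}L(x,\lambda)-h_I(\lambda),\qquad g^*:=\sup_{\lambda\in\D}g(\lambda).
\]
Evaluating $g$ takes one projection, because the minimizers of $L(\cdot,\lambda)$ form the set $P(w(\lambda))$, where
\begin{equation}\label{eq.w}
w(\lambda):=\frac{v-\sum_j\lambda_jb_j}{1+\sum_j\lambda_ja_j}.
\end{equation}
For a mixture $Y$ we have $g(\lambda)\le\E f(Y)+\lambda^T\E q(Y)-h_I(\lambda)$. Hence
\begin{equation}\label{eq.weak}
g^*\le\E f(Y)\quad\text{whenever}\quad\E q(Y)\in I,
\end{equation}
and in particular $g^*\le f^*$. To avoid constraint qualifications we use a penalty. For $\rho>0$ put
\[
F(y):=\frac{\dist(y,I)^2}{2\rho},\qquad g_\rho(\lambda):=g(\lambda)-\frac\rho2\|\lambda\|^2 .
\]
The function $F$ is convex and differentiable, and its conjugate is $F^*=h_I+\frac\rho2\|\cdot\|^2$.

\begin{lemma}\label{lem.penalty}
Let $m<\kappa$. Then $g_\rho$ has a unique maximizer $\lambda^*$ on $\D$, and
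\[
\min_{x\in X}\big(f(x)+F(q(x))\big)=g_\rho(\lambda^*).
\]
Every minimizer $x$ on the left satisfies $\nabla F(q(x))=\lambda^*$ and minimizes $L(\cdot,\lambda^*)$ over $X$. The same holds if $f$ is replaced by any quadratic whose Hessian is a positive multiple of the identity.
\end{lemma}

\begin{proof}
The function $\gamma(\lambda):=\min_XL(\cdot,\lambda)$ is finite and concave on the open set $\{1+\sum_j\lambda_ja_j>0\}$, which contains $\D$. By Danskin's theorem its superdifferential is $\conv q(P(w(\lambda)))$. By Proposition~\ref{prop.index}(i), this set equals $q(P(w(\lambda)))$.

The function $g_\rho=\gamma-F^*$ is continuous and strongly concave on $\D$, so it has a unique maximizer $\lambda^*$. The optimality condition gives $\bar x\in P(w(\lambda^*))$ with $q(\bar x)\in\partial F^*(\lambda^*)$. For all $x\in X$, Fenchel's inequality gives
\[
f(x)+F(q(x))\ \ge\ L(x,\lambda^*)-F^*(\lambda^*)\ \ge\ g_\rho(\lambda^*).
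\]
Both inequalities are equalities at $\bar x$, and hence at every minimizer. The first equality means $\lambda^*=\nabla F(q(x))$, and the second means that $x$ minimizes $L(\cdot,\lambda^*)$. For a general quadratic of the stated kind, only formula \eqref{eq.w} and the open set change.
\end{proof}

\subsection{The duality gap}

\begin{theorem}\label{thm.gap}
Let $X\subset\R^n$ be nonempty and closed, with index $\kappa$.
\begin{enumerate}
\item[(i)] If $m<\kappa$, then $f^*=g^*$ for every instance of \eqref{prob}.
\item[(ii)] If $m\ge\kappa$, then there are $v$ and $m$ balls, whose interiors share a point of $X$, for which $f^*>g^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $g^*<\infty$. By Lemma~\ref{lem.penalty}, for each $\rho>0$ some $x_\rho\in X$ satisfies
\[
f(x_\rho)+\dist(q(x_\rho),I)^2/(2\rho)\le g^*.
\]
The $x_\rho$ are bounded. Any limit point as $\rho\to0$ is feasible and has value at most $g^*$.

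(ii) Constraints can be repeated, so let $m=\kappa$. Take $w$ with $\dim\aff P(w)=\kappa$, and put
\[
s(x):=\tfrac12\|x-w\|^2-\tfrac12\dist(w,X)^2 .
\]
On $X$ this function is nonnegative and vanishes exactly on $P(w)$. Take distinct $x',x''\in P(w)$. Their midpoint $\bar x$ is not in $P(w)$. Choose a basis $e_1,\dots,e_\kappa$ of the direction space of $\aff P(w)$ with $e_j^T(x'-\bar x)<0$ for all $j$. Consider the data
\[
c_j(x):=s(x)+e_j^T(x-\bar x)\le0\quad(j=1,\dots,\kappa),\qquad v:=w+\textstyle\sum_je_j .
\]
The constraints are balls with $x'$ in their interiors. For some constant $c_0$,
\[
f(x)=c_0+(\kappa+1)s(x)-\textstyle\sum_jc_j(x).
\]
A feasible $x$ has $f(x)\ge c_0$. Equality would force $x\in P(w)$ and $e_j^T(x-\bar x)=0$ for all $j$, so that $x=\bar x$, a contradiction. The minimum is attained, so $f^*>c_0$. On the other hand, the uniform mixture $Y$ of $x'$ and $x''$ has $\E c_j(Y)=0$ and $\E f(Y)=c_0$. By \eqref{eq.weak}, $g^*\le c_0$.
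\end{proof}

Part (i) and \eqref{eq.weak} give the form of exactness that we use below.

\begin{corollary}\label{cor.mix}
If $m<\kappa$ and a mixture $Y$ satisfies $\E q(Y)\in I$, then \eqref{prob} is feasible and $f^*\le\E f(Y)$.
\end{corollary}

\subsection{Local minimizers}

\begin{theorem}\label{thm.local}
Let $X\subset\R^n$ be nonempty and closed, and let $m\ge0$. Every local minimizer of every instance of \eqref{prob} is global if and only if $m<\kappa-1$.
\end{theorem}

\begin{proof}
Let $m+1<\kappa$, and let $x$ and $\hat x$ be feasible with $f(\hat x)<f(x)$. For $\theta\in(0,1)$, let $Y$ equal $\hat x$ with probability $\theta$ and $x$ otherwise. Add the constraint $\|z-x\|^2\le\theta\|\hat x-x\|^2$ on the variable $z$. Then $Y$ satisfies all $m+1$ constraints in expectation. Corollary~\ref{cor.mix} gives a feasible $z$ with
\[
\|z-x\|\le\sqrt\theta\,\|\hat x-x\|,\qquad f(z)\le(1-\theta)f(x)+\theta f(\hat x)<f(x).
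\]
Since $\theta$ is arbitrary, $x$ is not a local minimizer.

Now let $m\ge\kappa-1$. Take $w$ with $\dim\aff P(w)=\kappa$ and distinct $x',x''\in P(w)$. Choose $\kappa-1$ hyperplanes that cut $\aff P(w)$ down to the line through $x'$ and $x''$, and add redundant constraints if necessary. A line meets a sphere in at most two points. Hence $x'$ and $x''$ are the only feasible points nearest to $w$.

Let $U$ be a closed ball centered at $x''$ that misses $x'$. Put $v=w+\alpha(x'-w)$ with $\alpha>0$ small. The unique global minimizer is $x'$. By compactness, for small $\alpha$ every feasible point on the boundary of $U$ is farther from $v$ than $x''$. The minimum of $f$ over the feasible points of $U$ is therefore attained in the interior of $U$. This gives a local nonglobal minimizer.
\end{proof}

\section{Proposed algorithms}\label{sec.alg}

In this section $X$ is accessed only through an oracle that returns some point of $P(w)$ for a given $w$. Ties may be broken arbitrarily. We work in real arithmetic, with the following normalization.

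\begin{assumption}\label{ass}
We have $X\subset\B_2$ and $\|v\|\le R$ with $R\ge1$. For each $j$, $a_j+\|b_j\|\le1$, the interval $I_j$ has a finite endpoint, and its finite endpoints lie in $[-1,1]$.
\end{assumption}

On $\B_2$, each $q_j$ is then $1$-Lipschitz with $|q_j|\le1$. The condition on endpoints is therefore no restriction for a feasible problem. Also on $\B_2$, the function $f$ is $2R$-Lipschitz and varies by at most $3R$. Given $\eps,\delta\in(0,1)$, put
\[
\Lambda:=\log\big(2mnR/(\eps\delta)\big).
\]

\subsection{Dual search for $m<\kappa$}

Theorem~\ref{thm.gap} gives the optimal value but no solution, since the oracle may return a useless point of $P(w(\lambda^*))$. We remove this difficulty in two steps. A small random shift of $v$ gives the penalized problem quadratic growth. Exactness, applied to a second problem, then transfers this growth to the Lagrangian. The first step is a variant of the measure estimate in Jensen's lemma \cite{Jensen}.

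\begin{lemma}\label{lem.growth}
Let $X\subset\B_2$ be compact, $G:X\to\R$ continuous, and $0<\mu<\sigma$. Let $\xi$ be uniform in $\sigma\B_2$. With probability at least $1-n\mu/\sigma$, there is $x^*\in X$ such that
\begin{equation}\label{eq.growth}
G(x)-\xi^Tx\ \ge\ G(x^*)-\xi^Tx^*+\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x\in X.
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi(u):=\max_{x\in X}\big(u^Tx-G(x)+\frac\mu2\|x\|^2\big)$ is convex. At a point $u$ of differentiability, the maximizer is $x^*=\nabla\varphi(u)\in X$. Its maximality is exactly \eqref{eq.growth} with $\xi=u+\mu\nabla\varphi(u)$.

The map $u\mapsto u+\mu\nabla\varphi(u)$ is defined almost everywhere on $(\sigma-\mu)\B_2$ and takes values in $\sigma\B_2$. It does not decrease distances, because $\nabla\varphi$ is monotone. Hence it does not decrease outer measure. The set of $\xi$ for which some $x^*$ satisfies \eqref{eq.growth} is closed and contains the image. Its probability is thus at least $(1-\mu/\sigma)^n\ge1-n\mu/\sigma$.
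\end{proof}

Algorithm~\ref{alg.exact} uses the parameters
\[
\sigma=\frac\eps4,\quad \rho=\frac{\eps^2}{32R},\quad T=\frac{16R}{\eps},\quad \mu=\frac{\sigma\delta}{n},\quad \zeta=\frac{\mu\eps^2}{32R^2},\quad \eta=\frac{\rho\zeta^2}{64m},\quad \alpha=\frac{\eta}{6mT}.
\]
In the algorithm and its analysis, $L$, $g_\rho$ and $w(\lambda)$ refer to the shifted objective $\tilde f(x):=f(x)-\xi^Tx$. Up to a constant, this replaces $v$ by $v+\xi$.

\begin{algorithm}[ht]
\caption{Perturbed dual search.}\label{alg.exact}
\begin{algorithmic}[1]
\STATE Draw $\xi$ uniformly from $\sigma\B_2$. Set $K=K_0:=\D\cap[-T,T]^m$.
\WHILE{$\operatorname{vol}K\ge\alpha^m\operatorname{vol}K_0$}
\STATE Let $\lambda$ be the centroid of $K$. Obtain $x\in P(w(\lambda))$ from the oracle.
\STATE Record $x$ and $\hat g:=L(x,\lambda)-F^*(\lambda)$.
\STATE Choose $y\in I$ with $\lambda^Ty=h_I(\lambda)$, and set $s=q(x)-y-\rho\lambda$.
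\STATE Replace $K$ by $\{\lambda'\in K:s^T(\lambda'-\lambda)>0\}$.
\ENDWHILE
\STATE Output the recorded $x$ with the largest $\hat g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.exact}
Suppose that Assumption~\ref{ass} holds, $1\le m<\kappa$, and \eqref{prob} is feasible. Algorithm~\ref{alg.exact} makes $O(m\Lambda)$ oracle calls. With probability at least $1-\delta$, its output $x\in X$ satisfies $f(x)\le f^*+\eps$ and $\viol(x)\le\eps$. This remains true if each call only returns a point of $X$ that minimizes $L(\cdot,\lambda)$ to within $\eta$.
\end{theorem}

\begin{proof}
\emph{The penalized solution.} Apply Lemma~\ref{lem.growth} to $G=f+F\circ q$. With probability at least $1-\delta$, some $x^*$ satisfies \eqref{eq.growth}. We assume this from now on. Comparing $x^*$ with a solution of \eqref{prob} gives
\[
f(x^*)+F(q(x^*))\le f^*+2\sigma=f^*+\eps/2 .
\]
Hence $F(q(x^*))\le4R$ and $\dist(q(x^*),I)\le\sqrt{8\rho R}=\eps/2$. By Lemma~\ref{lem.penalty}, the maximizer of $g_\rho$ is $\lambda^*=\nabla F(q(x^*))$. Its norm is at most $\eps/(2\rho)=T$, so $\lambda^*\in K_0$.

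\emph{Growth of the Lagrangian.} The quadratic $\tilde f-\frac\mu2\|\cdot-x^*\|^2$ has Hessian $1-\mu>0$ times the identity. By \eqref{eq.growth}, $x^*$ also solves the penalized problem with this objective. Apply Lemma~\ref{lem.penalty} to that problem. Its multiplier is again $\nabla F(q(x^*))=\lambda^*$, and $x^*$ minimizes its Lagrangian. That is,
\begin{equation}\label{eq.lag}
L(x,\lambda^*)\ge L(x^*,\lambda^*)+\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x\in X.
\end{equation}

\emph{The search.} This is the usual center-of-gravity argument \cite{Bubeck}. By Gr\"unbaum's theorem, a cut through the centroid keeps at most a fraction $1-1/e$ of the volume. So there are $O(m\log(1/\alpha))=O(m\Lambda)$ calls. At each call,
\[
g_\rho(\lambda)\le\hat g\le g_\rho(\lambda)+\eta,\qquad g_\rho(\lambda')\le\hat g+s^T(\lambda'-\lambda)\quad\text{for all }\lambda'\in\D .
\]
A point discarded at this call therefore has value at most $\hat g$. On $K_0$, the function $g_\rho$ is $3$-Lipschitz in each coordinate, so it varies by at most $6mT$. By concavity, $g_\rho\ge g_\rho(\lambda^*)-\eta$ on $\lambda^*+\alpha(K_0-\lambda^*)$. Some point of this set has been discarded at termination, by comparison of volumes. Hence the call that produces the output has $g_\rho(\lambda)\ge g_\rho(\lambda^*)-2\eta$. Strong concavity gives
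\[
\|\lambda-\lambda^*\|\le\sqrt{4\eta/\rho}=\zeta/(4\sqrt m).
\]

\emph{The output.} We have $L(x,\lambda)\le L(x^*,\lambda)+\eta$ and $\|q(x)-q(x^*)\|\le2\sqrt m$. By \eqref{eq.lag},
\[
\tfrac\mu2\|x-x^*\|^2\le\eta+(\lambda^*-\lambda)^T\big(q(x)-q(x^*)\big)\le\eta+\zeta/2\le\zeta .
\]
Thus $\|x-x^*\|\le\eps/(4R)$. The Lipschitz bounds and the estimates for $x^*$ give both conclusions.
\end{proof}

\noindent{\bf Remark.} Centroids are costly to compute. The same cuts can be used in the ellipsoid method \cite{Bubeck}, or in bisection if $m=1$. This takes $O(m^2\Lambda)$ iterations, each with at most one call and $O(m^2+mn)$ further operations.

\noindent{\bf Remark.} Randomization is necessary for a logarithmic dependence on $n$. Let $2\le\kappa<n$, let $e_1$ be the first coordinate vector, and take the single constraint $x_1=0$. Answer each query $w$ of a deterministic method by $e_1$ if $w_1\ge0$ and by $-e_1$ otherwise. After fewer than $n-\kappa$ queries, some subspace $V$ of dimension $\kappa-1$ is orthogonal to $e_1$, to the queries and to the output. The unit sphere of $\R e_1+V$ has index $\kappa$, gives a feasible instance, and is consistent with all answers. If the output lies on this sphere, it is $\pm e_1$ and has violation $1$.

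\subsection{Reweighted projections for $m\ge\kappa$}

Write the constraints as $N=2m$ inequalities $c_j(x)\le0$. To do so, subtract the endpoints, split two-sided constraints and repeat one-sided ones. On $\B_2$ we have $|c_j|\le2$ and $\|\nabla c_j\|\le1$. The Hessian of $c_j$ is the identity times a number in $[0,1]$. For $5\le\kappa\le m$, set
\begin{gather*}
k=\Big\lfloor\frac{\kappa-3}{2}\Big\rfloor,\qquad \tau=\log\frac{eN}{k},\qquad \beta=\sqrt{k\tau},\qquad \theta=\frac1{100\beta^2},\\
\eps'=\frac{\theta\eps}{2\beta},\qquad J=\Big\lceil\frac1\theta\log\frac{6R\beta}{\eps}\Big\rceil .
\end{gather*}
Note that $\tau\ge1$ and $\beta\ge1$. At each step, Algorithm~\ref{alg.many} replaces the $N$ inequalities by $2k+2<\kappa$ constraints.

\begin{algorithm}[ht]
\caption{Reweighted projections.}\label{alg.many}
\begin{algorithmic}[1]
\STATE Obtain $x\in P(v)$, and set $s=2+\tau/\beta$.
\FOR{$J$ steps}
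\STATE Set $\omega_j=e^{\beta(c_j(x)-s)}$ and $\pi_j=\omega_j^{1-\theta}/\sum_i\omega_i^{1-\theta}$.
\STATE Define $r_j(z)=c_j(z)-(1-\theta)c_j(x)$.
\STATE Let $u_1,\dots,u_k$ be orthonormal leading eigenvectors of $H=\sum_j\pi_j\nabla c_j(x)\nabla c_j(x)^T$.
\STATE Run Algorithm~\ref{alg.exact}, with accuracy $\eps'$ and failure probability $\delta/J$, to minimize $f(z)$ over $z\in X$ subject to\\
\quad(a) $r_j(z)\le0$ for the $k$ indices with the largest $\omega_j$,\\
\quad(b) $\sum_j\pi_jr_j(z)\le0$,\\
\quad(c) $|u_i^T(z-x)|\le2\theta$ for $i=1,\dots,k$,\\
\quad(d) $\frac14\|z-x\|^2\le\theta$.
\STATE Replace $x$ by the output $z$, and $s$ by $(1-\theta)s+18\theta\tau/\beta$.
\ENDFOR
\STATE Output $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.many}
Suppose that Assumption~\ref{ass} holds, $\kappa$ is known, $m\ge\kappa$, and $g^*<\infty$. The last condition holds if \eqref{prob} is feasible. There is an absolute constant $C$ such that $O(\kappa^2\log(2m/\kappa)\Lambda^2)$ oracle calls produce, with probability at least $1-\delta$, a point $x\in X$ with
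\[
f(x)\le g^*+\eps\le f^*+\eps,\qquad\viol(x)\le C\Delta(m,\kappa).
\]
\end{theorem}

\begin{proof}
If $\kappa\le4$ or $\Delta=1$, return any $x\in P(v)$. It has $f(x)=g(0)\le g^*$ and $\viol(x)\le2$, which suffices. Otherwise run Algorithm~\ref{alg.many}.

\emph{The subproblems.} The convex hull of $\{(f(x),q(x)):x\in X\}$ is compact. By the minimax theorem there is a mixture $Y$ with $\E q(Y)\in I$ and $\E f(Y)=g^*$. In particular $\E c_j(Y)\le0$ for all $j$. At a given step, let $Z$ equal $Y$ with probability $\theta$ and the current point $x$ otherwise. Then
\[
\E r_j(Z)=\theta\,\E c_j(Y)\le0,\qquad|\E\,u_i^T(Z-x)|\le2\theta,\qquad\tfrac14\E\|Z-x\|^2\le\theta .
\]
The $2k+2$ constraints (a)--(d) have the form in \eqref{prob}, with normalized coefficients. By Corollary~\ref{cor.mix}, the subproblem is feasible and has value at most $(1-\theta)f(x)+\theta g^*$. So Theorem~\ref{thm.exact} applies at each step. With probability at least $1-\delta$ all $J$ runs succeed, and we assume that they do.

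\emph{The objective.} Each step gives $f(z)-g^*\le(1-\theta)(f(x)-g^*)+\eps'$. At the end,
\[
f(x)-g^*\le3R(1-\theta)^J+\eps'/\theta\le\eps .
\]

\emph{The size of a step.} Write $d=z-x$ and $r_j=r_j(z)$. Since $\eps'\le\theta$, constraints (c) and (d) give $|u_i^Td|\le3\theta$ and $\|d\|^2\le8\theta$. From $r_j=c_j(z)-c_j(x)+\theta c_j(x)$ we obtain
\begin{equation}\label{eq.r}
|r_j|\le\sqrt{8\theta}+2\theta\le1/\beta,\qquad|r_j-\nabla c_j(x)^Td|\le\tfrac12\|d\|^2+2\theta\le6\theta .
\end{equation}
The matrix $H$ is positive semidefinite with trace at most $1$. Its eigenvalues after the first $k$ are thus at most $1/k$, and $d^THd\le9\theta^2+8\theta/k$. Using $\theta\le1/(100k)$, we get
\[
\sum_j\pi_jr_j^2\le2d^THd+72\theta^2\le90\theta^2+16\theta/k\le17\theta/k .
\]
Now use $e^y\le1+y+y^2$ for $|y|\le1$, constraint (b), and $\beta\eps'\le\theta$. This gives
\begin{equation}\label{eq.exp}
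\sum_j\pi_je^{\beta r_j}\le1+\theta+17\theta\beta^2/k\le e^{\theta(1+17\tau)} .
\end{equation}

\emph{The invariant.} We claim that throughout the algorithm
\begin{equation}\label{eq.inv}
\sum_j\omega_j\le k\qquad\text{and}\qquad\max_j\omega_j\le e .
\end{equation}
Initially $\omega_j\le e^{-\tau}=k/(eN)$, so the claim holds. Suppose it holds before a step. The new weights are
\[
\omega_j'=\omega_j^{1-\theta}e^{\beta r_j}e^{-18\theta\tau}.
\]
By H\"older's inequality, $\sum_j\omega_j^{1-\theta}\le N^\theta k^{1-\theta}=ke^{\theta(\tau-1)}$. Together with \eqref{eq.exp}, this gives
\[
\sum_j\omega_j'\le k\,e^{\theta(\tau-1)}e^{\theta(1+17\tau)}e^{-18\theta\tau}=k .
\]
For an index in (a), we have $\omega_j'\le e^{1-\theta}e^{\beta\eps'}\le e$. Any other index has $\omega_j\le k/(k+1)<1$, so $\omega_j'\le e^{\beta r_j}\le e$ by \eqref{eq.r}. This proves \eqref{eq.inv}.

\emph{The violation.} At the end, $s\le18\tau/\beta+2(1-\theta)^J\le(18\tau+1)/\beta$. By \eqref{eq.inv},
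\[
c_j(x)\le s+1/\beta\le20\tau/\beta=20\sqrt{\tau/k}\qquad\text{for all }j.
\]
Since $k\ge\kappa/6$, we have $\tau=O(\log(2m/\kappa))$, and the bound on $\viol(x)$ follows. There are $J=O(k\tau\Lambda)$ steps, each with $O(k\Lambda)$ calls.
\end{proof}

Letting $\eps\to0$ and using compactness gives a quantitative complement to Theorem~\ref{thm.gap}(ii).

\begin{corollary}
Suppose that Assumption~\ref{ass} holds, $m\ge\kappa$ and $g^*<\infty$. Then some $x\in X$ has $f(x)\le g^*$ and $\viol(x)\le C\Delta(m,\kappa)$.
\end{corollary}

\subsection{A matching lower bound}

The next construction hides a point in a spherical cap, as in the oracle lower bounds for the diameter of a convex body \cite{Brieden}.

\begin{theorem}\label{thm.lower}
Let $1\le\kappa\le m$ and $n>\kappa$. There are $m$ hyperplanes $b_j^Tx=0$ with unit normals, and a family of compact subsets of $\Sp_2$ with projection oracles, such that the following hold.
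\begin{enumerate}
\item[(i)] Each set has index $\kappa$ and contains a point lying on all the hyperplanes.
\item[(ii)] Suppose a randomized algorithm makes at most $Q$ calls and, for each set in the family, returns with probability at least $1/2$ a point of the set with violation at most $\Delta(m,\kappa)/6$. Then $Q\ge\frac12e^{(n-\kappa)/8}-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=(y,u)\in\R^{n-\kappa}\times\R^\kappa$.

\emph{The hyperplanes.} Let $p=\min\{\kappa,\max\{1,\lfloor\log_3(m/\kappa)\rfloor\}\}$. Then $p/\kappa\ge\Delta^2/3$. Split the coordinates of $u$ into $\lceil\kappa/p\rceil\le2\kappa/p$ blocks of size at most $p$. If $p=1$, use the $\kappa$ coordinate vectors of $u$ as normals. If $p\ge2$, use a maximal $1$-separated subset of the unit sphere of each block. Such a subset has at most $3^p$ points, and every unit vector of the block has inner product at least $1/2$ with one of them. In both cases there are at most $m$ normals, and we repeat some to obtain exactly $m$. Considering the block on which $u$ is largest gives
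\begin{equation}\label{eq.net}
\viol(y,u)\ge\tfrac12\sqrt{p/(2\kappa)}\,\|u\|\ge\Delta\|u\|/(2\sqrt6).
\end{equation}

\emph{The sets.} Let $C_0$ be the ball of radius $1/2$ about the origin in $\R^{n-\kappa}$. For a unit vector $z$, or for $z=0$, put
\[
C_z=\conv(C_0\cup\{z\}),\qquad X_z=\{(y,u)\in\Sp_2:y\in C_z\}.
\]
Let $z$ be a unit vector. The point $(z,0)$ lies in $X_z$ and on all the hyperplanes. Projecting $(w_1,w_2)$ onto $X_z$ amounts to maximizing
\begin{equation}\label{eq.conc}
w_1^Ty+\|w_2\|\sqrt{1-\|y\|^2}\quad\text{over }y\in C_z .
\end{equation}
If $w_2\ne0$, this function is strictly concave and the projection is unique. If $w_2=0$, the projection set is $\{(z,0)\}$, or else it contains a sphere $\{y\}\times\{u:\|u\|^2=1-\|y\|^2\}$ with $\|y\|<1$. For $(w_1,w_2)=(-z,0)$ it equals such a sphere. Hence $X_z$ has index $\kappa$, and (i) holds.

\emph{The oracles.} Suppose $w_1^Tz\le\|w_1\|/2$. For $y\in C_z$, the projection of $y$ onto the ray $\R_+w_1$ then lies in $C_0$, and its value in \eqref{eq.conc} is at least that of $y$. So every nearest point in $X_0$ is also a nearest point in $X_z$. Fix an oracle for $X_0$, and let the oracle for $X_z$ agree with it on all such queries.

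Fix the random choices of the algorithm and run it on $X_0$. Consider the first components of its queries and of its output. These are at most $Q+1$ vectors $w_1$, independent of $z$. For uniform $z$, the standard bound on spherical caps \cite{Ball} gives
\[
\Pr\big(w_1^Tz>\|w_1\|/2\big)\le e^{-(n-\kappa)/8}
\]
for each of them. If none of these events occurs, the run on $X_z$ is identical, and its output $(y,u)$ has $y^Tz\le\|y\|/2$. If this output lies in $X_z$, then $y\in C_z$, so
\[
\|y\|^2\le\max\{\|y\|/2,\ y^Tz\}=\|y\|/2 .
\]
Thus $\|u\|\ge\sqrt3/2$, and by \eqref{eq.net} the violation is at least $\Delta/(4\sqrt2)>\Delta/6$. The success probability, averaged over $z$, is therefore at most $(Q+1)e^{-(n-\kappa)/8}$. This proves (ii).
\end{proof}

\section{Examples}\label{sec.examples}

\subsection{Projection onto $\B_1^t\cap\Sp_2$ with side constraints}

\begin{proposition}\label{prop.l1}
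The following hold.
\begin{enumerate}
\item[(i)] For $1\le t<\sqrt n$, both $\B_1^t\cap\Sp_2$ and $\Sp_1^t\cap\Sp_2\cap\R^n_+$ have index $\lfloor t^2\rfloor$.
\item[(ii)] For $p\in(0,2)\setminus\{1\}$ and $1\le t<n^{1/p-1/2}$, the set $\{x\in\Sp_2:\|x\|_p\le t\}$ has index $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $X=K\cap\Sp_2$, where $K$ is the cross-polytope or the simplex. No vertex of $K$ lies in the open unit ball. Hence all extreme points of $K\cap\B_2$ lie on $\Sp_2$, and $\conv X=K\cap\B_2$. So $\conv P(w)$ is the set of maximizers of $w^Tx$ over $K\cap\B_2$.

If there are two maximizers, their midpoint lies in the open ball and therefore maximizes $w^Tx$ over $K$. Then $\conv P(w)=E\cap\B_2$, where $E$ is a face of $K$ meeting the open ball, and its dimension is $\dim E$. Conversely, every face meeting the open ball arises in this way. A simplex face with $j$ vertices has dimension $j-1$ and distance $t/\sqrt j$ from the origin. The least $j$ with $t/\sqrt j<1$ is $\lfloor t^2\rfloor+1\le n$.

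(ii) Let $\mathbf 1$ be the vector of ones. The set $P(\mathbf 1)$ is invariant under permutations and consists of nonnegative vectors. It has at least two points, since $\mathbf 1/\sqrt n$ is infeasible. By the Fritz John conditions on the support, the positive entries of any $x\in P(\mathbf 1)$ are roots of a nontrivial linear combination of $1$, $y$ and $y^{p-1}$. By Descartes' rule, they take at most two values. Once their positions are fixed, the optimal value of $\mathbf 1^Tx$ and the equation $\|x\|=1$ leave at most two choices for these values. So $P(\mathbf 1)$ is finite. Its image under some linear functional is then not convex, and Proposition~\ref{prop.index}(i) gives $\kappa=1$.
\end{proof}

The projection of \cite{LWS} can serve as the oracle for the sets in (i). With fewer than $\lfloor t^2\rfloor$ feasible linear constraints, such as orthogonality to earlier loadings, $O(m\Lambda)$ runs of it solve the constrained problem to accuracy $\eps$. With $\lfloor t^2\rfloor$ constraints a duality gap can occur. Part (ii) shows that the exponent $1$ is special. For the other exponents in $(0,2)$, one constraint can create a gap, and local nonglobal minimizers occur even without constraints.

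\subsection{Orthogonality constraints}

The following sets lie on spheres, so linear objectives are projections. After scaling they lie in $\B_2$, and the oracle is a singular value decomposition.

{\bf Stiefel manifold.} Let $X=\{U\in\R^{d\times p}:U^TU=I_p\}$. If $W$ has rank $p-j$, a nearest point is determined on the row space of $W$. On the kernel of $W$ it is an arbitrary isometry into a space of dimension $d-p+j$. So $\dim\aff P(W)=j(d-p+j)$ and $\kappa=d-p+1$. Theorem~\ref{thm.gap} recovers the condition $m\le d-p$ of \cite{SongXia} and shows that it is sharp for all $d$ and $p$. In this range, Theorem~\ref{thm.exact} solves feasible instances to accuracy $\eps$ with $O(m\Lambda)$ decompositions. For $m\le d-p-1$, Song and Xia show that second-order stationary points are global under a constraint qualification. Theorem~\ref{thm.local} shows that local minimizers are global without one.

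{\bf Rotations.} Let $X={\rm SO}(d)$ with $d\ge2$, and let $s_1\ge\dots\ge s_{d-1}\ge|s_d|$ be the signed singular values of $W$. The nearest rotation is unique unless $s_{d-1}+s_d=0$. In that case $P(W)$ contains a circle, obtained by rotating in the plane of the last two singular vectors. Hence $\kappa\ge2$. For one feasible two-sided linear constraint, Theorem~\ref{thm.exact} returns an $\eps$-optimal, $\eps$-feasible rotation with probability at least $1-\delta$, after $O(\Lambda)$ decompositions. Thus recovery from the Lagrangian, as proposed in \cite[Remark 1]{RSW}, works on every feasible instance once the objective is perturbed and the dual is regularized.

\section{Conclusions}\label{sec.conclusion}

The codimension of the set of nonunique projections determines exactly how many balls or linear constraints can be added to a closed set before a duality gap or a local nonglobal minimizer can appear. For compact sets and normalized constraints, it also determines, up to a constant factor, the worst-case violation that a projection oracle can attain efficiently in high dimension. The lower bound is a worst case over sets of a given index, and particular sets may allow better methods. Our algorithms return points that lie exactly in $X$ but satisfy the side constraints only approximately, and we have not tested them numerically.

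\end{document}
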